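# When Does a More Reliable Gilbert–Elliott Channel Improve $H_\infty$ Control of Every Jump System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares Gilbert–Elliott channels by the optimal $H_\infty$ attenuation level that they allow, simultaneously for all Markovian jump linear systems. The controller uses state feedback and acknowledgments, and lost inputs are replaced by zero. Let $v$ and $\mu$ be the arrival probabilities after a delivery and after a loss. We prove that raising $v'$ to $v$ at fixed $\mu$ harms no plant if and only if $(1-v)(1-v')\le 1-\mu$. Raising $(v',\mu')$ to $(v,\mu)$ by equal amounts harms no plant if and only if $\mu(\mu'-v)\le v(1-v)$. Near a channel with $\mu(\mu-v)>v(1-v)$, no two distinct channels are comparable. The effect of raising $\mu$ alone is determined exactly when the controller also measures the disturbance, and up to an explicit gap otherwise.

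## I. Introduction

A controller that works over a lossy link is designed for nominal arrival probabilities. One expects the achievable performance not to deteriorate if these probabilities increase.

For Bernoulli losses this is true, since the modified Riccati map is monotone in the arrival probability [2]. Critical probabilities for linear quadratic Gaussian (LQG) and minimax control are studied in [3]–[5]. LQG control over a Gilbert–Elliott channel is treated in [6]. For Kalman filtering over such a channel, [7] obtains a critical curve by coupling two arrival processes. There a pathwise coupling suffices, because every additional measurement lowers the error covariance. Systems that effectively subsample the channel behave less simply, as the stability conditions in [8] and the reversals of outage risk in [9] show.

Mazumdar, Krishnaswamy and Majhi [1] solve the $H_\infty$ problem for a Markovian jump linear system (MJLS) over several Gilbert–Elliott channels. In their example, the critical attenuation level decreases in each of the two arrival probabilities of a channel [1, Figs. 3 and 4].

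In this paper, we ask when such monotonicity is a property of the channel, valid for every plant. This is an analogue of Blackwell's comparison of experiments [10]. The difficult case is negative correlation, $v<\mu$, where we find two sharp boundaries: a parabola and an ellipse. Sufficiency is proved by superposing two controllers designed for the old channel. Necessity is proved with plants in which the disturbance dictates the conditional mean of the delivered input. The resulting order is not the pathwise one: a channel can deliver a superset of the packets of another and still be worse.

Section II defines the comparison. Section III derives sufficient conditions and necessary conditions, and combines them in Theorem 5. Examples are given in Section IV, and Section V concludes.

***Notation:*** A positive semidefinite matrix $P$ is identified with the form $P(x)=x^TPx$, and $P\le Q$ is meant pointwise. $\rho(M)$ is the spectral radius of $M$, and $e_1$ is the first unit vector. A prime marks a quantity that belongs to the channel $c'$.

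## II. Problem Formulation

Following [1], consider the MJLS

$$
\begin{aligned}
x_{k+1}&=A(r_k)x_k+B(r_k)\xi_ku_k+D_1(r_k)w_k,\\
z_k&=C(r_k)x_k+D(r_k)\xi_ku_k .
\end{aligned}\tag{1}
$$

Here $\{r_k\}$ is a finite Markov chain and $\xi_k=\mathbf{diag}\{\xi_k^1,\dots,\xi_k^m\}$. The $\{\xi_k^l\}$ are Markov chains on $\{0,1\}$, where $1$ means delivery. All these chains are independent. At time $k$ the controller and the disturbance know the states and modes up to time $k$, and the arrivals up to time $k-1$.

We vary the first channel and keep the others fixed. It is described by $c=(v,\mu)\in(0,1)^2$, where

$$
q_1=v=Pr(\xi^1_k=1\mid\xi^1_{k-1}=1),\qquad q_0=\mu=Pr(\xi^1_k=1\mid\xi^1_{k-1}=0).
$$

It is *nonnegatively correlated* if $v\ge\mu$.

A plant is called *standard* if it meets the assumptions of [1]: the mode chain is irreducible and aperiodic, each $A(i)$ is invertible, $C^T(i)D(i)=0$, $D^T(i)D(i)>0$, and the plant is weakly observable. The last property holds whenever the $C(i)$ have full column rank.

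Fix $\gamma>0$. Let $\Xi=(\Xi_\sigma)$ be a family of positive semidefinite forms, indexed by the values $\sigma$ of $(r_k,\xi_{k-1})$. For $(x_k,u_k,w_k)=(x,u,w)$, put

$$
H_\sigma(x,u,w)=\mathbb E\big[\|z_k\|^2+\Xi_{(r_{k+1},\xi_k)}(x_{k+1})\,\big|\,\sigma\big]-\gamma^2\|w\|^2 .
$$

Call $\Xi$ *regular* if $H_\sigma(0,0,w)<0$ for all $\sigma$ and all $w\ne0$. In that case

$$
(\mathcal R\Xi)_\sigma(x)=\min_u\max_wH_\sigma(x,u,w)\tag{2}
$$

is again a family of positive semidefinite forms. This is the coupled Riccati recursion of [1], and regularity is the condition $\Theta>0$ there.

**Definition 1.** The level $\gamma$ is *admissible* if the iterates $\Xi^0=0$, $\Xi^{N+1}=\mathcal R\Xi^N$ are all regular and are bounded uniformly in $N$. The *critical level* $\gamma^*(c)\in[0,\infty]$ is the infimum of the admissible levels.

These are the conditions under which [1] constructs its infinite horizon controller, here with zero terminal weight.

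**Note 1.** $H_\sigma$ increases with $\Xi$ and decreases with $\gamma$. By induction, every level above an admissible one is admissible. Likewise, $\gamma$ is admissible if some regular family $S$ satisfies $\mathcal RS\le S$.

**Definition 2.** The channel $c$ *dominates* $c'$, written $c\succeq c'$, if $\gamma^*(c)\le\gamma^*(c')$ for every standard plant and every choice of the other channels.

*Problem:* Determine which changes from $c'=(v',\mu')$ to $c=(v,\mu)$ satisfy $c\succeq c'$.

**Remark 1.** The obvious approach is to imitate $c'$ by occasionally sending zero over $c$. It breaks down when $v<\mu'$. After such a packet is delivered, the next one arrives with probability $v$, whereas the imitated channel has just had a loss and requires $\mu'$.

## III. Main Results

### A. Sufficient Conditions

For positive semidefinite forms $Q'_0,Q'_1$ and $\theta\in[0,1]$, let

$$
[Q']_\theta(x)=\inf\{\theta Q_1'(a)+(1-\theta)Q_0'(d):\ \theta a+(1-\theta)d=x\}.
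$$

This is the weighted harmonic mean, in the variational form known from the parallel sum of Anderson and Duffin [11]. Throughout this subsection $\theta_1=\theta$ and $\theta_0=1-\theta$, and sums run over $t\in\{0,1\}$.

**Lemma 1.** Let $q\in(0,1)$ and $\theta\in[0,1]$ satisfy

$$
\sum\frac{\theta_t}{1-q_t'}\le\frac1{1-q},\tag{3}
$$

and put $\bar q=\sum\theta_tq_t'$. Then $\bar q\le q$.

Suppose further that $Q_0,Q_1,Q_0',Q_1'$ are positive semidefinite forms with $Q_0\le Q_0'$ and $Q_1\le[Q']_{\bar q/q}$. For arbitrary vectors $y_t,b_t$, set $y=\sum\theta_ty_t$ and $b=q^{-1}\sum\theta_tq_t'b_t$. Then

$$
(1-q)Q_0(y)+qQ_1(y+b)\le\sum\theta_t\big[(1-q_t')Q_0'(y_t)+q_t'Q_1'(y_t+b_t)\big].\tag{4}
$$

*Proof:* The function $p\mapsto1/(1-p)$ is increasing and strictly convex, so (3) gives $\bar q\le q$. If $\bar q=q$, then $q_t'=q$ whenever $\theta_t>0$. In that case $Q_1\le Q_1'$, and (4) follows from convexity of $Q_0'$ and $Q_1'$.

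Let $\bar q<q$, and define

$$
a=\frac1{\bar q}\sum\theta_tq_t'(y_t+b_t),\qquad d=\frac1{q-\bar q}\sum\theta_t(q-q_t')y_t .
$$

Then $q(y+b)=\bar qa+(q-\bar q)d$. The hypothesis on $Q_1$ and convexity of $Q_1'$ give

$$
qQ_1(y+b)\le\sum\theta_tq_t'Q_1'(y_t+b_t)+(q-\bar q)Q_0'(d).
$$

With $\omega_t=\theta_t(1-q_t')$, it remains to prove

$$
(1-q)Q_0'(y)+(q-\bar q)Q_0'(d)\le\sum\omega_tQ_0'(y_t).\tag{5}
$$

The weights on each side sum to $\omega=1-\bar q$, and $(1-q)y+(q-\bar q)d=\sum\omega_ty_t$. Adding a common vector to $y_0$ and $y_1$ adds it to $y$ and $d$, and therefore changes both sides of (5) equally. Hence we may assume that $\sum\omega_ty_t=0$.

Then $d=-(1-q)y/(q-\bar q)$. The left side of (5) becomes $Q_0'(y)/\kappa$, where $\kappa=\frac1{1-q}-\frac1\omega>0$. Moreover,

$$
y=\sum\omega_t\Big(\frac1{1-q_t'}-\frac1\omega\Big)y_t,\qquad
\sum\omega_t\Big(\frac1{1-q_t'}-\frac1\omega\Big)^2=\sum\frac{\theta_t}{1-q_t'}-\frac1\omega\le\kappa .
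$$

The Cauchy–Schwarz inequality gives $Q_0'(y)\le\kappa\sum\omega_tQ_0'(y_t)$, which is (5). $\square$

The next lemma reduces the comparison of two Riccati recursions to the scalar map

$$
\Phi(\theta)=\frac{\theta v'+(1-\theta)\mu'}{v}.
$$

**Lemma 2.** Let $\mu'\le\mu$. Suppose a set $J\subseteq[0,1]$ contains $\mu'/\mu$, satisfies $\Phi(J)\subseteq J$, and has

$$
\frac{\theta}{1-v'}+\frac{1-\theta}{1-\mu'}\le\frac1{1-v}\qquad\text{for all }\theta\in J.\tag{6}
$$

Then, for every plant (1), each level admissible for $c'$ is admissible for $c$. In particular, $c\succeq c'$.

*Proof:* Write $\sigma=(s,\tau)$. Here $s$ is the last state of channel 1, and $\tau$ collects the mode and the last states of the other channels. Fix a level admissible for $c'$. We show by induction that $\Xi^N$ is defined and that

$$
\Xi^N_{0,\tau}\le\Xi'^N_{0,\tau},\qquad \Xi^N_{1,\tau}\le[\Xi'^N_{\cdot,\tau}]_\theta\quad\text{for all }\theta\in J\text{ and all }\tau.\tag{7}
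$$

This is clear for $N=0$. Assume it for $N$.

Take either $(s,\theta)=(0,0)$, or $s=1$ and $\theta\in J$. In both cases (3) holds with $q=q_s$, and $\bar q/q\in J$. Given states $x^{(t)}$, controls $u^{(t)}$ and one disturbance $w$, define $x=\sum\theta_tx^{(t)}$. Define the components of $u$ by

$$
u^1=\frac1q\sum\theta_tq_t'u^{(t),1},\qquad u^l=\sum\theta_tu^{(t),l}\quad(l\ge2).
$$

Condition on the next value $\tau^+$ of $\tau$. Its law depends only on $\tau$, and it is independent of channel 1. On pairs $(x_{k+1},z_k)$ consider the forms

$$
Q_t=\Xi^N_{t,\tau^+}(x_{k+1})+\|z_k\|^2,\qquad Q_t'=\Xi'^N_{t,\tau^+}(x_{k+1})+\|z_k\|^2 .
$$

They satisfy the hypotheses of Lemma 1, by (7) and convexity of $\|z_k\|^2$.

Let $y_t$ be the pair produced by $(x^{(t)},u^{(t)},w)$ when packet 1 is lost, and let $b_t$ be its increment when that packet arrives. By linearity, the corresponding vectors for $(x,u,w)$ are exactly the $y$ and $b$ of Lemma 1. Averaging (4) over $\tau^+$ and subtracting $\gamma^2\|w\|^2$, we get

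$$
H_{s,\tau}(x,u,w)\le\sum\theta_tH'_{t,\tau}(x^{(t)},u^{(t)},w).\tag{8}
$$

With $x^{(t)}=0$ and $u^{(t)}=0$, this shows that $\Xi^N$ is regular. Now let each $u^{(t)}$ be the minimizer in (2) for $x^{(t)}$ and the channel $c'$. The resulting $u$ does not depend on $w$. Maximizing (8) over $w$ gives

$$
\Xi^{N+1}_{s,\tau}(x)\le\sum\theta_t\,\Xi'^{N+1}_{t,\tau}(x^{(t)}).
$$

This is (7) for $N+1$. Taking $x^{(0)}=x^{(1)}$ shows that the iterates are bounded. $\square$

### B. Necessary Conditions

In this subsection $m=1$. Let $\phi_k=\xi_k/q_{\xi_{k-1}}$, which has conditional mean one given the past.

**Definition 3.** A *test* of length $N$ is a recursion in $\mathbb R^2$ of the form

$$
y_1=e_1,\qquad y_{k+1}=L_ky_k+\phi_k\,b_kg_k^Ty_k\quad(1\le k\le N),
$$

with fixed matrices $L_k$ and vectors $b_k,g_k$. Its output is $F=e_1^Ty_{N+1}$, and its *energy* is

$$
G(c)=\max_s\mathbb E[F^2\mid\xi_{-1}=s].
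$$

When the channel changes, $\phi_k$ is normalized with the new probabilities, while $L_k,b_k,g_k$ stay the same.

**Lemma 3.** If $G(c)>G(c')$ for some test, then $\gamma^*(c)>\gamma^*(c')$ for a standard plant with three states, one control input and one disturbance input.

*Proof:* We first build a degenerate plant and then perturb it. Choose $\delta$ with $\delta^2G(c')<1<\delta^2G(c)$.

The modes are $0,\dots,N+1$. Mode $k\le N$ is followed by $k+1$. Mode $N+1$ is followed by itself or by $0$, each with probability $1/2$. This chain is irreducible and aperiodic. The state is $x=(y,\zeta)\in\mathbb R^2\times\mathbb R$, and the dynamics are as follows.

| Mode | Next $y$ | Next $\zeta$ | Output $z$ |
|---|---|---|---|
| $0$ | $\delta e_1w$ | $0$ | $(0,0)$ |
| $1\le k\le N$ | $L_ky+b_k\xi u$ | $\varepsilon(\xi u-g_k^Ty)+w$ | $(\zeta,0)$ |
| $N+1$ | $0$ | $0$ | $(\zeta,e_1^Ty)$ |

Let $\gamma>1$, and write $\mathbb E_s$ for the expectation over $\xi$ given the last channel state $s$. Run (2) backward from mode $N+1$. In modes $1,\dots,N$ we have $H(0,0,w)=(1-\gamma^2)w^2$. The value in mode $k$ is $P_{k,s}(y)+\zeta^2$, where $P_{N+1,s}(y)=(e_1^Ty)^2$ and

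$$
P_{k,s}(y)=\min_u\Big\{\mathbb E_sP_{k+1,\xi}(L_ky+b_k\xi u)+\varepsilon^2q_s(1-q_s)u^2+\frac{\varepsilon^2\gamma^2}{\gamma^2-1}(q_su-g_k^Ty)^2\Big\}.\tag{9}
$$

Use either of the levels $\gamma_1^2=1+\varepsilon^3$ and $\gamma_2^2=1+2\varepsilon^3$, and let $\varepsilon\downarrow0$. The last coefficient in (9) tends to infinity. If the forms $P_{k+1,t}$ converge, the objective stays bounded at $u=g_k^Ty/q_s$, so the minimizer tends to this point. Backward induction gives

$$
P_{1,s}(e_1)\to\mathbb E[F^2\mid\xi_0=s].
$$

In mode $0$,

$$
H(0,0,w)=\big(\delta^2\,\mathbb E_sP_{1,\xi}(e_1)-\gamma^2\big)w^2.\tag{10}
$$

Fix $\varepsilon$ so small that the coefficient in (10) is negative for both $s$ under $(c',\gamma_1)$, and positive for some $s$ under $(c,\gamma_2)$.

Now replace each $A(i)$ by $A(i)+\eta I$, and $z$ by $(z,\eta x,\eta\xi u)$. The plant is standard for all small $\eta>0$. In each mode, (2) involves only the forms of the successor modes. Near the values above it is continuous in these forms and in $\eta$, provided $H$ is strictly concave in $w$. Indeed, $\max_wH$ is strictly convex in $u$ in modes $1,\dots,N$, and $u=0$ is optimal in the other two modes.

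Consider $(c',\gamma_1)$ with $\eta=0$. Construct a family $S$ by running (2) backward through the modes $N+1,N,\dots,0$ and adding $\beta\|x\|^2$ after each step. This is possible because the value in mode $N+1$ does not depend on its successors. For small $\beta>0$ the family $S$ is regular, and $\mathcal RS=S-\beta\|x\|^2$. Hence $S$ is regular and $\mathcal RS\le S$ for all small $\eta$. By Note 1, $\gamma^*(c')\le\gamma_1$.

Finally consider $(c,\gamma_2)$. The forms $\Xi^1$ in mode $N+1$, $\Xi^2$ in mode $N$, and so on up to $\Xi^{N+1}$ in mode $1$, are each determined by the preceding one. For small $\eta$ they are close to the forms in (9). By (10), $\Xi^{N+1}$ is not regular, unless regularity has already failed at an earlier iterate. Thus $\gamma_2$ is not admissible, and $\gamma^*(c)\ge\gamma_2>\gamma_1$. $\square$

**Lemma 4.** Let $c\succeq c'$ and $c\ne c'$. Then:

(a) $v\ge v'$, $\mu\ge\mu'$, and

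$$
\mu(\mu'-v)\le v(1-v).\tag{11}
$$

(b) If $\mu=\mu'$, then

$$
(1-v)(1-v')\le1-\mu.\tag{12}
$$

(c) If $v=v'$, then $\mu\mu'\le v$.

*Proof:* To a test of length $N$ attach the nonnegative matrix

$$
M_{st}=\mathbb E\big[F^2\mathbf 1\{\xi_N=t\}\mid\xi_0=s\big],\qquad s,t\in\{0,1\}.
$$

Multiplying $L_N$ and $b_N$ on the left by $e_1e_1^T$, we may assume that $y_{N+1}=Fe_1$. Tests can then be concatenated. Their outputs multiply, and by the Markov property so do their matrices.

The energy equals the sum of the entries of $M$ up to factors that depend only on the channel. By Lemma 3, $G(c)\le G(c')$ for every test. Repeating a test $n$ times and letting $n\to\infty$, we obtain

$$
\rho(M)\le\rho(M').\tag{13}
$$

(a) For $F=\phi_1$ we have $\rho(M)=1/v$. Hence $v\ge v'$.

For $F=1-\mu'\phi_1$,

$$
M=\begin{bmatrix}1-\mu&(\mu-\mu')^2/\mu\\ 1-v&(v-\mu')^2/v\end{bmatrix},
$$

and row $0$ of $M'$ is $(1-\mu',\,0)$. Precede $n$ copies of this test by the test $\phi_1(1-v'\phi_2)$, whose matrix we call $K$. Under $c'$ this prefix vanishes unless $\xi_2=0$. The energy under $c'$ is therefore $O((1-\mu')^n)$.

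Under $c$, column $0$ of $K$ is positive. If $v\ne v'$, all of $K$ is positive. If $v=v'$, then $\mu\ne\mu'$, so row $0$ of $M$ is positive and hence so is $KM$. In both cases the energy under $c$ is at least a positive constant times $\rho(M)^n$. Thus $\rho(M)\le1-\mu'$.

From $M_{00}\le\rho(M)$ we get $\mu\ge\mu'$. If $\mu=\mu'$, the inequality $M_{11}\le1-\mu'$ rearranges to (11). If $\mu>\mu'$, we use that $M$ has real eigenvalues. Then (11) follows from

$$
0\le\det\big((1-\mu')I-M\big)=\frac{\mu'(\mu-\mu')}{\mu v}\big[v(1-v)-\mu(\mu'-v)\big].
$$

(b) Here $v>v'$. Put $h(p)=\frac p{1-p}+\frac{1-p}{1-\mu}$, and take

$$
Y=\frac1{1-\mu}+\Big(\frac1{1-v'}-\frac1{1-\mu}\Big)v'\phi_2,\qquad F=\phi_1\big[Y+(1-Y)\phi_3\big].
$$

This is a test of length three, with $y_2=(\phi_1,0)$, $y_3=(\phi_1,\phi_1Y)$ and $y_4=(F,0)$. Under either channel, with its own probabilities $q_s$,

$$
\mathbb E[Y\mid\xi_1=1]=h(v'),\qquad \mu M_{00}=\mathbb E\big[(1-q_{\xi_2})Y^2\mid\xi_1=1\big].
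$$

Under $c'$ we have $Y=1/(1-q'_{\xi_2})$ on $\{\xi_1=1\}$, so $F=0$ whenever $\xi_3=1$. Hence $\rho(M')=M'_{00}=h(v')/\mu$.

Under $c$ we have $\mathbb E[1/(1-q_{\xi_2})\mid\xi_1=1]=h(v)$. By the Cauchy–Schwarz inequality,

$$
\rho(M)\ge M_{00}\ge\frac{h(v')^2}{\mu\,h(v)}.
$$

Now (13) gives

$$
0\le h(v)-h(v')=(v-v')\Big[\frac1{(1-v)(1-v')}-\frac1{1-\mu}\Big],
$$

which is (12).

(c) Here $\mu>\mu'$. Take $F=(1-v\phi_1)\phi_3$. Column $0$ of $M$ vanishes, so

$$
\rho(M)=M_{11}=(1-v)\Big(\frac{1-\mu}\mu+\frac\mu v\Big).
$$

The same formula holds for $M'$ with $\mu'$ in place of $\mu$. By (13), $(\mu-\mu')\big(\frac1v-\frac1{\mu\mu'}\big)\le0$. $\square$

### C. Ordering of Channels

The conditions of the two preceding subsections coincide in cases (b)–(d) below.

**Theorem 5.** Let $c=(v,\mu)$ and $c'=(v',\mu')$ be distinct channels.

(a) If $c\succeq c'$, then $v\ge v'$, $\mu\ge\mu'$ and $\mu(\mu'-v)\le v(1-v)$.

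(b) Suppose that $\mu'\le v$, or that one of the two channels is nonnegatively correlated. Then $c\succeq c'$ if and only if $v\ge v'$ and $\mu\ge\mu'$.

(c) If $\mu=\mu'$ and $v>v'$, then $c\succeq c'$ if and only if $(1-v)(1-v')\le1-\mu$.

(d) If $v-v'=\mu-\mu'>0$, then $c\succeq c'$ if and only if $\mu(\mu'-v)\le v(1-v)$.

(e) If $v=v'$ and $\mu>\mu'$, then $c\succeq c'$ holds when $\mu'\le v$ and fails when $\mu\mu'>v$.

*Proof:* All the necessity claims are contained in Lemma 4. For sufficiency we exhibit a set $J$ for Lemma 2.

(b) Let $v\ge v'$ and $\mu\ge\mu'$. If either channel is nonnegatively correlated, then $\mu'\le v$. So $\max(v',\mu')\le v$ in all cases, and $J=[0,1]$ works. This also proves the positive part of (e).

(c) By (b) we may assume that $v<\mu$. Take $J=[v'/v,1]$, which contains $\mu'/\mu=1$. Inequality (6) holds at $\theta=1$. At $\theta=v'/v$ it reads

$$
\frac{v-v'}{1-\mu}\le\frac v{1-v}-\frac{v'}{1-v'}=\frac{v-v'}{(1-v)(1-v')},
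$$

which is (12). Being affine in $\theta$, (6) holds on all of $J$. The first assertion of Lemma 1 then gives $\Phi\le1$ on $J$. Since $\Phi$ is decreasing, also $\Phi\ge\Phi(1)=v'/v$ on $J$.

(d) Take $J=\{\mu'/\mu\}$. As $v'-\mu'=v-\mu$, this point is fixed by $\Phi$. With $\Delta=\mu-\mu'$, inequality (6) reads

$$
\frac\Delta{1-\mu'}\le\frac\mu{1-v}-\frac{\mu'}{1-v'}=\frac{\Delta(1-v+\mu)}{(1-v)(1-v')}.
$$

Substituting $1-v'=(1-\mu')+(\mu-v)$ turns this into

$$
(1-v)(\mu-v)\le\mu(1-\mu'),\tag{14}
$$

which is a rearrangement of (11). $\square$

By (c), small increases of $v$ cease to be safe at the parabola $\mu=2v-v^2$. The next result shows that small changes in every direction cease to be safe at the upper arc of the ellipse $\mu^2-\mu v+v^2=v$.

**Corollary 6.** Let $c_0=(v_0,\mu_0)$. If $\mu_0(\mu_0-v_0)>v_0(1-v_0)$, then some neighborhood of $c_0$ contains no two distinct channels $c,c'$ with $c\succeq c'$. Otherwise, every channel $c_0+(\Delta,\Delta)$ with $\Delta>0$ dominates $c_0$.

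*Proof:* In the first case, (11) fails for all $c,c'$ near $c_0$ by continuity. In the second case, (14) becomes

$$
(1-v_0-\Delta)(\mu_0-v_0)\le(\mu_0+\Delta)(1-\mu_0).
$$

This is trivial if $\mu_0\le v_0$. If $\mu_0>v_0$, it holds at $\Delta=0$ by hypothesis, and it persists as $\Delta$ grows. $\square$

**Corollary 7.** Let $c=(0.4,0.6)$ and $c'=(0.3,0.6)$. From any common initial state, their arrival processes can be coupled so that $\xi_k\ge\xi_k'$ for all $k$. Nevertheless, $\gamma^*(c)>\gamma^*(c')$ for some standard plant.

*Proof:* The second claim follows from Theorem 5(c), since $0.6\cdot0.7>0.4$.

For the first, generate $\{\xi_k'\}$ and construct $\{\xi_k\}$ recursively. Let $\pi_k=Pr(\xi_k'=1\mid\xi_0,\dots,\xi_{k-1})$. If $\xi_k'=1$, set $\xi_k=1$. Otherwise set $\xi_k=1$ with probability $(q_{\xi_{k-1}}-\pi_k)/(1-\pi_k)$, using fresh randomness. As long as $\pi_k\le q_{\xi_{k-1}}$, this gives $\{\xi_k\}$ the law of $c$.

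Put $\vartheta_k=\pi_k/q_{\xi_{k-1}}$. Given $\xi_0,\dots,\xi_k$, the probability of $\xi'_k=1$ is $\xi_k\vartheta_k$. Hence $\vartheta_{k+1}=1$ after a loss, and $\vartheta_{k+1}=\Phi(\vartheta_k)=\frac32-\frac34\vartheta_k$ after a delivery. Since $\vartheta_1\in\{\frac34,1\}$, all $\vartheta_k$ lie in $[\frac34,1]$, as required. $\square$

Theorem 5(e) leaves the range $v<\mu'\le v/\mu$ undecided. The gap disappears in the *full information* problem, where $u_k$ may also depend on $w_k$. There (2) is replaced by $\max_w\min_uH_\sigma$, and regularity means that $\min_uH_\sigma(0,u,w)<0$ for $w\ne0$. Definitions 1 and 2 and Note 1 carry over.

**Theorem 8.** Theorem 5 also holds for the full information problem. In that problem, if $v=v'$ and $\mu>\mu'$, then $c\succeq c'$ if and only if $\mu'\le v$.

*Proof:* Inequality (8) holds for each $w$. Minimizing over the $u^{(t)}$ first and then maximizing over $w$ proves Lemma 2. In Lemma 3, every application of (2) is to a quadratic that is convex in $u$ and strictly concave in $w$, so the minimum and maximum commute. In mode $0$ the control does not affect the state, so the two notions of regularity agree there. Thus Lemmas 3 and 4 and Theorem 5 remain valid.

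It remains to exclude $v=v'<\mu'<\mu$. Use the mode chain of Lemma 3 with $N=1$ and a scalar state. The next state is $\delta w$ in mode $0$, $x+\xi u+\alpha w$ in mode $1$, and $0$ in mode $2$. The output is $x$ in mode $2$ and zero otherwise.

Take $\gamma=1$ and $\alpha^2<1/(1-v)$. In mode $1$,

$$
\min_uH=(1-q_s)(x+\alpha w)^2-w^2 .
$$

This is strictly concave in $w$ for both channels, and its maximum is $P_sx^2$ with

$$
P_s=\Big(\frac1{1-q_s}-\alpha^2\Big)^{-1}.
$$

Regularity in mode $0$ means $\delta^2\Gamma<1$, where $\Gamma=\max_s[(1-q_s)P_0+q_sP_1]$.

As $\alpha^2\uparrow1/(1-v)$, we have $P_1=P_1'\to\infty$, while $P_0$ and $P_0'$ stay bounded. Hence $\Gamma/\Gamma'\to\mu/\mu'>1$. Choose $\alpha$ and $\delta$ with $\delta^2\Gamma'<1<\delta^2\Gamma$. These strict inequalities persist at two levels $\gamma_1<\gamma_2$ close to $1$. In mode $1$, $H$ is strictly convex in $u$ and $\min_uH$ is strictly concave in $w$, so the recursion is continuous in the data. The perturbation argument of Lemma 3 now gives a standard plant with $\gamma^*(c')\le\gamma_1<\gamma_2\le\gamma^*(c)$. $\square$

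## IV. Numerical Example

We first apply Theorem 5 to the two parameter sweeps in [1].

In Fig. 3 of [1], $v$ varies at $\mu=0.82$. By Theorem 5(c), the critical level is nonincreasing on

$$
v\ge1-\sqrt{0.18}\approx0.576
$$

for every plant and every second channel. This bound cannot be lowered. The imitation argument of Remark 1 covers only increases that reach $v\ge0.82$.

In Fig. 4 of [1], $\mu$ varies at $v=0.85$. By Theorem 5(e), every increase that starts from $\mu'\le0.85$ is safe. Every increase that starts from $\mu'\ge\sqrt{0.85}\approx0.922$ harms some standard plant.

The plants of Lemma 3 locate the exact boundaries, but the loss of performance in them may be small. Under strong negative correlation it can be infinite, through the subsampling effect known from [8]. Take a single mode with

$$
A=2^{1/3}\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad B=D_1=e_1,\qquad z_k=(x_k,\xi_ku_k).
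$$

Each state component passes the actuator once every three steps. Without disturbance, its square grows by a factor of $4$ between visits. The controller cannot alter it before a packet arrives on one of these visits, and the feedback $u_k=-e_1^TAx_k$ removes it at the first such arrival. Put

$$
p=Pr(\xi_3=0\mid\xi_0=0)=1-\mu\big[1+(v-\mu)+(v-\mu)^2\big].
$$

If $4p<1$, this feedback has finite quadratic cost. Twice that cost satisfies the condition of Note 1 for large $\gamma$, so $\gamma^*<\infty$. If $4p>1$, the cost is unbounded for every controller even with $w\equiv0$, so $\gamma^*=\infty$.

| $(v,\mu)$ | Mean delivery rate | $4p$ | $\gamma^*$ |
|---|---|---|---|
| $(0.1,\,0.9)$ | $0.5$ | $0.976$ | finite |
| $(0.4,\,0.9)$ | $0.6$ | $1.3$ | infinite |

## V. Conclusions

We have determined exactly when one Gilbert–Elliott channel is at least as good as another for state-feedback $H_\infty$ control of every MJLS in three cases: one channel is nonnegatively correlated, the two share $\mu$, or the two share $v-\mu$. We have also identified exactly the channels near which no comparison is possible. Increases of $\mu$ alone are settled under full information.

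We have not classified all pairs of negatively correlated channels. Outside the cases above, Lemmas 2 and 4 give a sufficient and a necessary condition, and under state feedback the range $v=v'<\mu'\le v/\mu$ remains open.
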